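# Two-Sided Bounds for Spectral Multi-Task Learning: Counting the Singular Values of a Matrix with Independent Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the singular values above an arbitrary level for a random matrix whose columns are independent, square-integrable vectors in a Hilbert space. The expected count is determined up to universal factors in the level and in the count. The columns may have different distributions and dependent coordinates. The formula has three terms: the dimension of a fixed subspace, the number of columns far from it, and the number of fixed orthogonal directions in which the other columns accumulate. It yields the expectation of every unitarily invariant norm, up to a universal factor. It also yields, for all input distributions on the unit ball, the Rademacher complexity of every bounded class of linear multi-task predictors that is invariant under rotations of the inputs and of the tasks. This includes learning a common projection or Hilbert-Schmidt preprocessor when the task-specific weights are bounded in quadratic mean.

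**Keywords:** multi-task learning, Rademacher complexity, random matrices, singular values

## 1. Introduction

A multi-task learner looks for structure common to several tasks, and it overfits when it finds such structure in noise. Estimates of this effect go back to Baxter (2000) and Ando and Zhang (2005). Maurer (2006a) gave dimension-free upper bounds for a shared linear preprocessor, and traced the danger to random vectors that happen to lie near a common low-dimensional subspace. Here we determine how much of this apparent structure a sample contains, at every scale.

There are $m$ tasks with $n$ inputs each. The inputs $X_i^l$ are independent, lie in the unit ball of a real separable Hilbert space $H$, and are distributed as $X^l$ within task $l$. A predictor is a linear map $W:H\to\mathbb R^m$. Margin bounds for a class $\mathcal W$ of predictors (Maurer 2006a, Theorem 9) are expressed through the Rademacher complexity

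$$\mathcal R(\mathcal W)=\frac{2}{nm}E\sup_{W\in\mathcal W}\sum_{l=1}^m (Ww_l)_l,\qquad w_l=\sum_{i=1}^n\sigma_i^lX_i^l, \tag{1}$$

where the $\sigma_i^l$ are independent uniform signs.

Call a nonempty bounded class *spectral* if it is invariant under $W\mapsto UWV$ for all orthogonal $U$ on $\mathbb R^m$ and $V$ on $H$. The supremum in (1) then depends only on the singular values $s_1\ge s_2\ge\dots$ of the matrix $G$ with columns $w_l$. Trace-norm regularization involves $s_1$, learning a $d$-dimensional subspace involves $s_1,\dots,s_d$, and other spectral regularizers (Argyriou et al. 2007) involve all the singular values. To treat these classes together we study

$$N(t)=\#\{k:s_k^2>t\}.$$

Three simple situations make $N(t)$ large. The $w_l$ may fill out a fixed subspace, which contributes its dimension. Some of them may be long and point in unrelated directions, which contributes one for each. Or they may be short and fall at random on the axes of an orthonormal system, which contributes the number of overloaded axes.

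Our main result says that these three mechanisms account for the whole spectrum. For a finite-dimensional, nonrandom subspace $F$, let $w_l^F$ be the component of $w_l$ orthogonal to $F$, and put

$$\nu_F(t)=\dim F+\sum_l\Pr\{\|w_l^F\|^2>t\}+\sup_{(u_j)}\sum_j\Pr\Big\{\sum_{l:\,\|w_l^F\|^2\le t}\langle w_l,u_j\rangle^2>t\Big\}. \tag{2}$$

The supremum is over nonrandom orthonormal families in $F^\perp$. Let $\nu(t)=\inf_F\nu_F(t)$. Each probability in (2) concerns a single column or a sum of independent real variables.

**Theorem 1** *There is a universal constant $K$ with the following property. Let $w_1,\dots,w_m$ be any independent random vectors in $H$ with $E\|w_l\|^2<\infty$, and let $t>0$. Then*

*(i)* $\quad E\,N(Kt)\le K\nu(t)\quad$ *and* $\quad E\big(N(Kt)-K\nu(t)\big)_+^2\le K\nu(t)$;

*(ii)* $\quad E\,N(t/K)\ge\dfrac{\nu(t)}K\quad$ *and* $\quad\Pr\Big\{N(t/K)\ge\dfrac{\nu(t)}K\Big\}\ge\dfrac{\nu(t)}{\nu(t)+K}$.

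Thus every singular value is located, up to constant factors in its size and its index. When $\nu(t)$ is small, the theorem gives upper and lower tail estimates for $s_1$.

Part (ii) also limits what chance can produce. Suppose that $s_{k+1}^2\le t$ with probability at least $1/2$, where $k\ge1$. Then a nonrandom subspace of dimension $O(k)$ lies within distance $O(\sqrt t)$ of all but $O(k)$ columns on average.

For the application to learning, define the nonrandom sequence

$$\tau_k=\inf\{\sqrt t:\ t>0,\ \nu(t)\le k/2\},\qquad k=1,2,\dots$$

We write $\asymp$ for equality up to universal factors, and $s_k(W)$ for the singular values of $W$.

**Theorem 2** *For all $m$ and $n$, all input distributions on the unit ball, and every spectral class $\mathcal W$,*

$$\mathcal R(\mathcal W)\asymp\frac1{nm}\Big(\sup_{W\in\mathcal W}s_1(W)\;E\max_l\|w_l\|+\sup_{W\in\mathcal W}\sum_ks_k(W)\,\tau_k\Big).$$

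*The same holds for the empirical complexity at any fixed sample, with probabilities taken over the signs alone.*

Consider for instance the predictors $x\mapsto(\langle Tx,v_l\rangle)_l$, with a common preprocessor $T\in\mathcal A$ and with $m^{-1}\sum_l\|v_l\|^2\le B^2$. Denote this class by $\bar{\mathcal F}_B\circ\mathcal A$. For the set $\mathcal P_d$ of orthogonal projections of rank $d\le\dim H$ we obtain

$$\mathcal R(\bar{\mathcal F}_B\circ\mathcal P_d)\asymp\frac{B}{n\sqrt m}\Big(E\max_l\|w_l\|+\Big(\sum_{k\le d}\tau_k^2\Big)^{1/2}\Big). \tag{3}$$

For the symmetric operators with $\|T\|_{HS}\le1$ the same formula holds with $d=1$.

Maurer (2006a) bounds each $\|v_l\|$ separately. For that smaller class our formulas give upper bounds only. Our constants are large, and our lower bounds concern the complexity (1), not the minimax risk.

The bound of Maurer (2006a) depends on $\|C\|_{HS}+1/m$, where $C$ is the covariance operator of the mixture of the input distributions. After further work by Maurer (2006b) and Kakade et al. (2012), Maurer and Pontil (2013) obtained a dependence on $\|C\|_\infty+\ln(nm)/m$. Related bounds for subspace learning are in Maurer et al. (2016). These are all upper bounds, and section 7 shows that the covariance alone cannot determine the complexity.

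In random matrix theory, Seginer (2000) found the expected operator norm for iid centered entries. Latała, van Handel and Youssef (2018) treated independent Gaussian entries with arbitrary variances, including the Schatten norms of order at least two. For the operator norm with other independent entries see Latała and Świątkowski (2022) and the recent preprint arXiv:2612.28522. For independent columns, the bound of Rudelson (1999) loses a logarithm, which Tikhomirov (2018) removed for identically distributed columns under marginal moment conditions. Theorem 1 needs none of these distributional assumptions. It also describes singular values far below the largest one, which a bound on the operator norm does not locate.

Section 2 collects elementary facts. Sections 3 and 4 prove part (i) of Theorem 1, and section 5 proves part (ii). Section 6 passes from counts to norms and proves Theorem 2. Section 7 contains examples.

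## 2. Counting Eigenvalues

The letter $K$ denotes universal constants which may change between occurrences. We write $\|\cdot\|_\infty$ and $\|\cdot\|_{HS}$ for the operator and Hilbert-Schmidt norms, and $\preceq$ for the semidefinite order. Scalars are identified with multiples of the identity. Let $Q_xz=\langle z,x\rangle x$ and

$$S_I=\sum_{l\in I}Q_{w_l},\qquad S=S_{\{1,\dots,m\}}=GG^*.$$

For a compact symmetric operator $A$ with eigenvalues $\lambda_i$, and for $t>0$, put

$$N_t(A)=\#\{i:\lambda_i>t\},\qquad\Theta_t(A)=\sum_i(\lambda_i-t)_+,\qquad T_t(A)=\sum_{\lambda_i>t}\lambda_i .$$

Thus $N(t)=N_t(S)$. The following are standard consequences of the spectral theorem and the min-max principle.

**Lemma 3** *Let $A,A'$ be compact and symmetric, and let $s,t>0$.*

*(i) $\Theta_t(A)=\sup_P\operatorname{tr}(P(A-t))$, over orthogonal projections $P$ of finite rank. Hence $\Theta_t$ is convex and monotone, and $\Theta_{s+t}(A+A')\le\Theta_s(A)+\Theta_t(A')$. If $A'\succeq0$, then $\Theta_t(A+A')\le\Theta_t(A)+\operatorname{tr}A'$.*

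*(ii) $\sum_j(\langle Au_j,u_j\rangle-t)_+\le\Theta_t(A)$ for orthonormal $(u_j)$.*

*(iii) $\Theta_t(A)=\int_t^\infty N_s(A)\,ds\ge N_{t+1}(A)$. Also $T_{2t}(A)\le2\Theta_t(A)$ and $\Theta_1(A)\le\|A\|_{HS}^2$.*

*(iv) $N_t$ is monotone, $N_{s+t}(A+A')\le N_s(A)+N_t(A')$, and $N_t(R^*AR)\le N_t(A)$ if $\|R\|_\infty\le1$. A perturbation of rank $r$, or a compression to a subspace of codimension $r$, changes $N_t$ by at most $r$.*

*(v) $S$ and the Gramian $(\langle w_l,w_r\rangle)_{l,r}$ have the same nonzero eigenvalues.*

The next lemma is a form of the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma 4** *Let $Z$ be a finite sum of independent variables with values in $[0,1]$, and let $p=\Pr\{Z>1\}$. Then $\Pr\{Z>2j-1\}\le p^j$ for $j\ge1$. If $p\le1/2$, then $EZ\le3$.*

**Proof** The first partial sum exceeding $1$ is at most $2$. If $Z>2j+1$, the later terms therefore sum to more than $2j-1$. Conditioning on the stopping index gives $\Pr\{Z>2j+1\}\le p\Pr\{Z>2j-1\}$. Finally $EZ\le1+2\sum_{j\ge1}p^j$. ■

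**Lemma 5** *If the $w_l$ are independent and $\|w_l\|\le1$, then $\operatorname{Var}\Theta_t(S)\le E\,T_t(S)$.*

**Proof** Let $P$ be the spectral projection of $S$ for $(t,\infty)$. By Lemma 3 (i),

$$0\le\Theta_t(S)-\Theta_t(S-Q_{w_l})\le\|Pw_l\|^2\le1 .$$

The squares of these differences sum to at most $\operatorname{tr}(PS)=T_t(S)$. Apply the Efron-Stein inequality. ■

## 3. Sums of Independent Rank-One Operators

In this section $\dim H=D<\infty$, the $w_l$ are independent with $\|w_l\|\le1$, and $k\ge1$ is an integer such that

$$\Pr\{\langle Su,u\rangle>1\}\le2^{-k}\quad\text{for every unit vector }u. \tag{4}$$

By Lemma 4 this implies $\|ES\|_\infty\le3$. We show that large eigenvalues are about as rare as large values in a fixed direction.

**Theorem 6** *Under these assumptions $E\,\Theta_{K_0}(S)\le K_0D4^{-k}$, where $K_0=15000$.*

Call a set $I$ of indices *crowded* if $|I|\le k$ and $\|S_I\|_\infty>400$. We first show that deleting few indices destroys all crowded sets. We then show that few large eigenvalues survive the deletion.

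The first tool is an elementary one-sided relative of the partition theorem of Marcus, Spielman and Srivastava (2015). It uses the barrier of Batson, Spielman and Srivastava (2012), randomized in the spirit of Cohen, Musco and Pachocki (2016).

**Lemma 7** *For any fixed vectors $w_l$ in the unit ball, every index set $I$ has a partition $I_1\cup I_2$ with*

$$\|S_{I_1}\|_\infty\ge\|S_I\|_\infty/4\qquad\text{and}\qquad S_{I_1}\preceq S_{I_2}+2 .$$

**Proof** Start with the operator $M=2$ and process the indices in turn. At index $l$ let $y=M^{-1}w_l$ and $s=\langle y,w_l\rangle$. With probability $(1-s)_+/2$, put $l$ in $I_1$ and subtract $Q_{w_l}$ from $M$. Otherwise put $l$ in $I_2$ and add $Q_{w_l}$.

Subtraction occurs only when $s<1$, so $M$ remains positive definite. Its final value is $2+S_{I_2}-S_{I_1}$, which gives the second inequality for every outcome.

By the Sherman-Morrison formula, $M^{-1}$ changes by $Q_y/(1-s)$ in the first case and by $-Q_y/(1+s)$ in the second. The conditional mean of this change is $\preceq0$. Thus $EM^{-1}\preceq1/2$ throughout, so $Es\le1/2$ and $\Pr\{l\in I_1\}\ge1/4$. For a unit top eigenvector $e$ of $S_I$ we get $E\langle S_{I_1}e,e\rangle\ge\|S_I\|_\infty/4$. Some outcome therefore satisfies the first inequality. ■

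**Lemma 8** *Let $\beta$ be the least size of a set of indices meeting every crowded set. Then $E\beta\le D8^{-k}$.*

**Proof** For a multi-index $\alpha\in\mathbb N_0^m$ with support $J(\alpha)$, define $A_\alpha$ by the expansion in scalar variables

$$\Big(\sum_lz_lQ_{w_l}\Big)^j=\sum_{|\alpha|=j}z^\alpha A_\alpha .$$

Then $A_\alpha$ depends only on the $w_l$ with $l\in J(\alpha)$. We have $A_0=1$ and $A_\alpha=\sum_{l\in J(\alpha)}Q_{w_l}A_{\alpha-e_l}$ for $\alpha\ne0$. Consequently, for $v\in H$,

$$\|A_\alpha v\|^2\le\|S_{J(\alpha)}\|_\infty\sum_{l\in J(\alpha)}\langle w_l,A_{\alpha-e_l}v\rangle^2 .$$

Let $\chi_\alpha$ be the indicator of $\|S_{J(\alpha)}\|_\infty\le401$, and let $f_j=\sum_{|\alpha|=j}E\chi_\alpha\|A_\alpha\|_{HS}^2$. Since $\chi_\alpha\le\chi_{\alpha-e_l}$,

$$f_{j+1}\le401\sum_{|\alpha|=j}E\,\chi_\alpha\sum_{l=1}^m\operatorname{tr}(A_\alpha^*Q_{w_l}A_\alpha)\le401\,(401+3)f_j .$$

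In the last step the indices in $J(\alpha)$ contribute the term $401$. The other $w_l$ are independent of $\chi_\alpha$ and $A_\alpha$, and contribute at most $\|ES\|_\infty\le3$. Hence $f_k\le D(401\cdot404)^k$.

For each $J$ choose a unit top eigenvector $u_J$ of $S_J$, as a measurable function of $S_J$. Call $\alpha$, with $|\alpha|=k$ and $J=J(\alpha)$, a *witness* if

$$\chi_\alpha\|A_\alpha\|_\infty>25^k\qquad\text{and}\qquad\sum_{l\notin J}\langle w_l,u_J\rangle^2>23 .$$

The first condition depends only on $(w_l)_{l\in J}$. Given these vectors, the second has probability at most $2^{-12k}$, by (4) and Lemma 4. By Markov's inequality the expected number of witnesses is at most

$$f_k\,25^{-2k}\,2^{-12k}\le D8^{-k}.$$

It remains to show that every crowded set contains the support of a witness, for we can then pick one index from each such support.

Let $I$ be crowded and minimal under inclusion, so that $\|S_I\|_\infty\le401$. Partition it by Lemma 7. The operator $S_{I_1}^k$ has norm greater than $100^k$. It is the sum of the $A_\alpha$ with $|\alpha|=k$ and $J(\alpha)\subseteq I_1$, and there are at most $\binom{2k-1}k\le4^k$ of these. One of them has $\|A_\alpha\|_\infty>25^k$, and it has $\chi_\alpha=1$.

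Write $J=J(\alpha)$. On the complexification of $H$, the operator $A_\alpha$ is the average of $\bar z^\alpha(\sum_{l\in J}z_lQ_{w_l})^k$ over the torus $|z_l|=1$. There $\|\sum_{l\in J}z_lQ_{w_l}\|_\infty\le\|S_J\|_\infty$. It follows that $\|S_J\|_\infty>25$, and so

$$\langle S_{I_2}u_J,u_J\rangle\ge\langle S_{I_1}u_J,u_J\rangle-2>23 .$$

Since $I_2$ is disjoint from $J$, this $\alpha$ is a witness. ■

In the next lemma a random matrix acts on polynomials of bounded degree, and we separate the parts that raise and lower the degree. For this operator approach to matrix concentration see Bandeira et al. (2026).

**Lemma 9** *Fix finitely many pairs of vectors $x_l,x_l'$. Put $U_l=Q_{x_l}+Q_{x_l'}$, $U=\sum_lU_l$ and $\Delta=\sum_l\sigma_l(Q_{x_l}-Q_{x_l'})$, with independent uniform signs $\sigma_l$. Suppose that $a>0$ and $\|\sum_{l\in I}U_l\|_\infty\le a$ whenever $|I|\le k$. Then*

$$E\,\Theta_{12a}(\Delta-U/3)\le4^{-k}(\operatorname{tr}U/6+6aD).$$

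**Proof** Let $\psi(\sigma)=\sum_{|I|\le k}\psi_I\prod_{l\in I}\sigma_l$ with $\psi_I\in H$, and set $\psi_I=0$ for $|I|>k$. With $\Lambda=U/6+6a$ we have

$$\begin{aligned}|E\langle\Delta\psi,\psi\rangle|&=2\Big|\sum_I\sum_{l\notin I}\langle(Q_{x_l}-Q_{x_l'})\psi_I,\psi_{I\cup\{l\}}\rangle\Big|\\&\le\frac16\sum_I\sum_{l\notin I}\langle U_l\psi_I,\psi_I\rangle+6\sum_I\sum_{l\in I}\langle U_l\psi_I,\psi_I\rangle\le E\langle\Lambda\psi,\psi\rangle .\end{aligned}$$

So multiplication by $V=\Lambda^{-1/2}\Delta\Lambda^{-1/2}$, compressed to the polynomials of degree at most $k$, is a symmetric contraction in $L_2$.

For fixed $v$ the polynomials $v,Vv,\dots,V^kv$ all have degree at most $k$. Hence $E\|V^kv\|^2\le\|v\|^2$, that is, $EV^{2k}\preceq1$. Since $(\lambda-2)_+\le4^{-k}\lambda^{2k}$, this gives $E(V-2)_+\preceq4^{-k}$. Finally,

$$\Delta-U/3-12a=\Delta-2\Lambda\preceq\Lambda^{1/2}(V-2)_+\Lambda^{1/2}.$$

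The right side is positive semidefinite, with expected trace at most $4^{-k}\operatorname{tr}\Lambda$. ■

**Proof of Theorem 6** Let primes refer to an independent copy of $(w_l)$. Let $J$ be a smallest set meeting every $I$ with $|I|\le k$ and $\|S_I+S_I'\|_\infty>800$, with ties broken lexicographically. Each such $I$ is crowded for one of the two copies, so $E|J|\le2D8^{-k}$.

Exchanging $w_l$ with $w_l'$ changes neither $J$ nor the joint distribution. We may therefore introduce random signs and apply Lemma 9 to the indices outside $J$, with $a=800$. Using

$$S_{J^c}-2S'_{J^c}=\tfrac32\big((S_{J^c}-S'_{J^c})-(S_{J^c}+S'_{J^c})/3\big)$$

and $E\operatorname{tr}(S+S')\le6D$, we obtain

$$E\,\Theta_{14400}(S-2S')\le E|J|+E\,\Theta_{14400}(S_{J^c}-2S'_{J^c})\le\big(2+\tfrac32\cdot4801\big)D4^{-k}.$$

By Jensen's inequality in $S'$ and the bound $ES'\preceq3$, the left side is at least $E\,\Theta_{14406}(S)$. ■

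## 4. The Dimension-Free Upper Bound

We now allow different directions to have different tails. Each vector is cut into three pieces. One is handled by Theorem 6, on blocks of doubly exponential size as in Latała, van Handel and Youssef (2018). The other two need only Hilbert-Schmidt estimates of the kind used by Maurer (2006a).

**Theorem 10** *Let the $w_l$ be independent, with $\|w_l\|\le1$ and $\|ES\|_\infty\le3$. Suppose that $\sum_j\Pr\{\langle Su_j,u_j\rangle>1\}\le\rho$ for every orthonormal family $(u_j)$. Then $E\,\Theta_{K_1}(S)\le K_1\rho$ for a universal constant $K_1$.*

**Proof** It suffices to treat $\rho>0$. The hypotheses are preserved by projection to a subspace, so by Fatou's lemma we may assume $\dim H=D<\infty$.

Let $b_0=8$ and $b_{r+1}=b_r^9$. We construct subspaces $F_0\subseteq F_1\subseteq\cdots$ of dimensions $\min\{D,\lfloor\rho b_r\rfloor\}$. Let $P_r$ be the projection onto $F_r$, let $P_{-1}=0$, and put

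$$\Gamma_r=\sum_lE\big[Q_{w_l}1\{\|P_rw_l\|>1/b_r\}\big].$$

We require:

(a) $\Pr\{\langle Su,u\rangle>1\}\le2/b_r$ for all unit vectors $u\perp F_r$;

(b) $\|P_{r+1}^\perp\Gamma_rP_{r+1}^\perp\|_{HS}^2\le3\rho/b_r^2$.

To ensure (a), include in $F_r$ a maximal orthonormal family of vectors violating the inequality. It has at most $\rho b_r/2$ members.

For (b), Markov's inequality gives $\operatorname{tr}\Gamma_r\le b_r^2\operatorname{tr}(P_rES)\le3\rho b_r^3$. So $\Gamma_r$ has at most $3\rho b_r^8$ eigenvalues above $b_r^{-5}$. Include their eigenvectors in $F_{r+1}$. The operator in (b) then has norm at most $b_r^{-5}$ and trace at most $3\rho b_r^3$, which proves (b).

There is room for all these vectors, because $b_r+3b_r^8+b_{r+1}/2\le b_{r+1}$. Any remaining dimensions are filled arbitrarily.

For $x\ne0$ let $r\ge0$ be the least index with $\|P_rx\|>1/b_r$. It exists because eventually $P_r=1$. Write $x=x^-+x^0+x^+$, where

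$$x^-=P_{r-1}x,\qquad x^0=(P_{r+1}-P_{r-1})x,\qquad x^+=P_{r+1}^\perp x .$$

For $x=0$ all three parts are zero. Let $S^-,S^0,S^+$ be formed from the corresponding parts of the $w_l$. Since $S\preceq3(S^-+S^0+S^+)$, it suffices to prove $E\Theta_K\le K\rho$ for each of these operators.

*The operator $S^+$.* We have $ES^+\preceq\sum_rP_{r+1}^\perp\Gamma_rP_{r+1}^\perp$, so (b) gives $\|ES^+\|_{HS}^2\le\rho$. The diagonal of the Gramian of the $w_l^+$ is at most $1$. By independence, its off-diagonal part has expected squared Hilbert-Schmidt norm

$$\sum_{l\ne l'}\big\langle EQ_{w_l^+},EQ_{w_{l'}^+}\big\rangle_{HS}\le\|ES^+\|_{HS}^2 .$$

Lemma 3 gives $E\Theta_2(S^+)\le\rho$.

*The operator $S^0$.* Let $\Pi_r=P_{r+1}-P_{r-1}$. Then $S^0\preceq\sum_r\Pi_rS\Pi_r$. Projections $\Pi_r$ with distinct indices of the same parity are mutually orthogonal, so

$$\Theta_{2t}(S^0)\le\sum_r\Theta_t(\Pi_rS\Pi_r).$$

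The term $r=0$ has expectation at most $\operatorname{tr}(P_1ES)\le3\rho b_1$.

For $r\ge1$ put $b=b_{r-1}$. The range of $\Pi_r$ has dimension at most $\rho b^{81}$. By (a) and Lemma 4, its unit vectors satisfy

$$\Pr\{\langle Su,u\rangle>163\}\le(2/b)^{82}\le b^{-41}.$$

Theorem 6, applied to the vectors $\Pi_rw_l/\sqrt{163}$ with $k=41\log_2b$, gives

$$E\,\Theta_{163K_0}(\Pi_rS\Pi_r)\le163K_0\,\rho/b_{r-1}.$$

Summing over $r$ yields $E\Theta_K(S^0)\le K\rho$.

*The operator $S^-$.* By the minimality of $r$ we have $\|x^-\|^4\le\sum_{j\ge0}b_j^{-2}\|P_jx\|^2$. Hence

$$E\|S^--ES^-\|_{HS}^2\le\sum_lE\|w_l^-\|^4\le\sum_j3\rho/b_j\le\rho,$$

and so $E\Theta_1(S^--ES^-)\le\rho$. Moreover $x^-=x-x^0-x^+$ gives $ES^-\preceq3(ES+ES^0+ES^+)$. By Jensen's inequality and the two preceding cases, $\Theta_K(ES^-)\le K\rho$. Lemma 3 (i) combines these two bounds. ■

**Proof of Theorem 1 (i)** By scaling take $t=1$. Fix $F$, and let $\rho$ be the third term of $\nu_F(1)$. Let $O$ be the number of $l$ with $\|w_l^F\|>1$, and form $\tilde S$ from the vectors $w_l^F1\{\|w_l^F\|\le1\}$.

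By Lemma 4, a unit eigenvector $u$ of $E\tilde S$ with eigenvalue above $3$ has $\Pr\{\langle\tilde Su,u\rangle>1\}>1/2$. These eigenvectors therefore span a space $F'$ with

$$\dim F'\le2\rho. \tag{5}$$

The compression $\bar S$ of $\tilde S$ to $(F+F')^\perp$ satisfies the hypotheses of Theorem 10. By Lemma 3,

$$N(2K_1+1)\le M:=\dim F+2\rho+O+\Theta_{2K_1}(\bar S).$$

Theorem 10 gives $EM\le K\nu_F(1)$. Also $\operatorname{Var}O\le EO$, and by Lemma 5,

$$\operatorname{Var}\Theta_{2K_1}(\bar S)\le2E\,\Theta_{K_1}(\bar S)\le2K_1\rho .$$

Thus $\operatorname{Var}M\le K\nu_F(1)$. Both assertions follow with $\nu_F$ in place of $\nu$. Now let $\nu_F(1)$ decrease to $\nu(1)$. ■

## 5. The Lower Bound

For the converse we must construct a nonrandom subspace from information about the number of large eigenvalues, with no control of their size. We first show that, after a suitable normalization, their number does control their size.

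**Lemma 11** *Let the $w_l$ be independent, with $\|w_l\|\le1$ and $\|ES\|_\infty\le1$. For $0<s\le1$,*

$$E\,T_s(S)\le24\,E\,N_s(S).$$

**Proof** Let $S'$ come from an independent copy, and put $\Delta=S-S'$. Let $R$ be the spectral projection of $S$ for $(s,\infty)$, and $P$ that of $S+S'$ for $(2s,\infty)$. Write $a=E\operatorname{tr}R$ and $T=E\operatorname{tr}(RS)$, both finite. Then $E\operatorname{tr}P\le2a$ by Lemma 3 (iv), and $E\operatorname{tr}(RS')\le a$ by independence.

We have $\Delta=P\Delta+P^\perp\Delta P+P^\perp\Delta P^\perp$, and the last term is $\preceq2$. Therefore

$$\operatorname{tr}(R\Delta)\le2\sqrt{\operatorname{tr}R}\,\|P\Delta\|_{HS}+2\operatorname{tr}R .$$

The projection $P$ is unchanged when $w_l$ and $w_l'$ are exchanged. So the cross terms in $E\|P\Delta\|_{HS}^2$ vanish, and

$$E\|P\Delta\|_{HS}^2=\sum_lE\|P(Q_{w_l}-Q_{w_l'})\|_{HS}^2\le4E\operatorname{tr}(PS)\le4(T+2a).$$

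The last step uses $S\preceq RS+1$. By the Cauchy-Schwarz inequality,

$$T\le3a+4\sqrt{a(T+2a)}\le12a+T/2 .\qquad■$$

The normalization is a regularized M-estimator of scatter in the sense of Maronna (1976), computed from the distributions. Cohen et al. (2015) use a related reweighting for fixed matrices.

**Proof of Theorem 1 (ii)** By scaling take $t=2$. For $0\preceq\Sigma\preceq ES$ define $A=\max(\Sigma,1)^{-1/2}$ by functional calculus, and put

$$\Psi(\Sigma)=\sum_lE\,\frac{Q_{w_l}}{\max\{1,\|Aw_l\|^2\}} .$$

The set $\{0\preceq\Sigma\preceq ES\}$ is closed and convex in the Hilbert-Schmidt norm. It is compact, because $ES$ has finite trace and

$$\|\Sigma-P\Sigma P\|_{HS}^2\le4\|ES\|_\infty\operatorname{tr}(P^\perp ES)$$

for every finite-rank projection $P$. The map $\Psi$ sends this set into itself and is continuous by dominated convergence. By Schauder's theorem it has a fixed point $\Sigma$, which we use from now on.

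Let $F$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $1$, and put

$$y_l=\frac{Aw_l}{\max\{1,\|Aw_l\|\}},\qquad Y=\sum_lQ_{y_l}.$$

The $y_l$ are independent, $\|y_l\|\le1$, and $EY=A\Sigma A=\min(\Sigma,1)$. Since $Y\preceq ASA$ and $\|A\|_\infty\le1$,

$$N_s(Y)\le N(s)\quad\text{for all }s>0. \tag{6}$$

Set $a=EN_{1/2}(Y)$ and $h=E\Theta_{1/2}(Y)$. Lemma 11 gives $h\le24a$. We bound the three terms of $\nu_F(2)$ by multiples of $h$.

First, $EY$ is the identity on $F$. So $\dim F\le2\Theta_{1/2}(EY)\le2h$.

Second, let $L=\{l:\|Aw_l\|>1\}$. For $l\in L$ we have $\|y_l\|=1$. Lemma 3 (ii), applied to the Gramian, gives $E|L|\le2h$. As $A$ is the identity on $F^\perp$, every $l$ with $\|w_l^F\|^2>2$ belongs to $L$.

Third, let $(u_j)$ be orthonormal in $F^\perp$. For $l\notin L$ we have $\langle w_l,u_j\rangle=\langle y_l,u_j\rangle$. The inner sum in (2) is therefore at most $\langle Yu_j,u_j\rangle+Z_j$, where

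$$Z_j=\sum_{l\in L,\ \|w_l^F\|^2\le2}\langle w_l,u_j\rangle^2,\qquad\sum_jZ_j\le2|L| .$$

If that sum exceeds $2$, then one of these two terms exceeds $1$. This happens for at most $2\Theta_{1/2}(Y)+2|L|$ indices $j$, a number with expectation at most $6h$.

Altogether $\nu(2)\le10h\le240a$. With (6) this proves the first assertion.

For the second assertion we may assume $a>0$. Put $t_j=1/4+2^{-j-2}$ and $a_j=EN_{t_j}(Y)$, so that $a_0=a$ and $a_j\le m$. Choose $j\ge0$ to maximize $4^{-j}a_j$. Then $a_{j+1}\le4a_j$ and $4^j\le a_j/a$. The variable

$$M=2^{j+3}\big(\Theta_{t_{j+1}}(Y)-\Theta_{t_j}(Y)\big)$$

is the average of $N_s(Y)$ over $s\in[t_{j+1},t_j]$. Hence $M\le N(1/4)$ and $EM\ge a_j\ge a$. By Lemmas 5 and 11,

$$\operatorname{Var}M\le4^{j+3}\cdot48\,(a_{j+1}+a_j)\le Ka_j^2/a .$$

Cantelli's inequality gives $\Pr\{M\ge a_j/2\}\ge a/(a+4K)$. Since $a\ge\nu(2)/240$, the proof is complete. ■

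## 6. The Rademacher Complexity of Spectral Classes

A *symmetric norm* is a norm $\Phi$ on finitely supported sequences which is invariant under permutations and changes of sign. We normalize it by $\Phi(1,0,\dots)=1$. The unitarily invariant norms are the multiples of the functions $G\mapsto\Phi(s(G))$.

The sequence $\tau$ is nonincreasing. It is finite because $\nu(t)\le2\operatorname{tr}(ES)/t$, by Markov's inequality with $F=0$. It is finitely supported because $\nu\le Km$, by Theorem 1 (ii).

The next theorem is a matrix analogue of a result of Montgomery-Smith (2002) on independent real variables.

**Theorem 12** *For independent square-integrable $w_l$ and every symmetric norm $\Phi$,*

$$E\,\Phi(s(G))\asymp E\max_l\|w_l\|+\Phi(\tau).$$

**Proof** We use twice that repeating each entry of a sequence $q$ times multiplies $\Phi$ by at most $q$.

For the lower bound, $\Phi(s(G))\ge s_1\ge\max_l\|w_l\|$. If $0<t<\tau_k^2$, then $\nu(t)>k/2$. By Theorem 1 (ii) there is a universal integer $q$ such that $s_{\lceil k/q\rceil}^2>t/K$ with probability at least $1/K$. Thus $\tau_k\le K\,Es_{\lceil k/q\rceil}$ for all $k$. Jensen's inequality gives

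$$\Phi(\tau)\le Kq\,\Phi(Es(G))\le Kq\,E\Phi(s(G)).$$

For the upper bound, let $K_2$ be the constant of Theorem 1, and let $N(0)$ be the rank of $G$. Letting $t$ decrease to $\tau_k^2$ through values with $\nu(t)\le k/2$, part (i) gives

$$E\big(N(K_2\tau_k^2)-K_2k\big)_+^2\le K_2k .$$

Let $L$ be the least positive integer such that $N(K_2\tau_k^2)\le Lk$ for all $k\in\{1,2,4,\dots\}$. Dividing the last display by $k^2$ and summing over these $k$ shows that $EL^2\le K$.

For $j>L$, take the largest power of two $k$ with $Lk<j$. Then $k\ge\lceil j/(2L)\rceil$, and therefore

$$s_j\le\sqrt{K_2}\,\tau_{\lceil j/(2L)\rceil}. \tag{7}$$

To handle the first $L$ singular values, take any $t$ with $\nu(t)\le1/2$. Only $F=0$ can achieve this. Write $G=G_0+G_1$, where $G_1$ retains the columns with $\|w_l\|^2>t$ and $G_0$ retains the others. Lemma 4 and Theorem 10, applied to $G_0/\sqrt t$, give $E\|G_0\|_\infty^2\le Kt$. Since $s_j(G_0)\le s_j$, inequality (7) yields

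$$E\,\Phi(s(G_0))\le E\big[L\|G_0\|_\infty\big]+2\sqrt{K_2}\,\Phi(\tau)\,EL\le K\big(\sqrt t+\Phi(\tau)\big).$$

Let $\xi_l$ be the column lengths of $G_1$. Then $\sum_l\Pr\{\xi_l>0\}\le1/2$, so by independence

$$E\max_l\xi_l\ge\sum_lE\big[\xi_l1\{\xi_r=0\text{ for all }r\ne l\}\big]\ge\tfrac12\sum_lE\xi_l\ge\tfrac12E\,\Phi(s(G_1)).$$

Add the two bounds and let $\sqrt t$ decrease to $\tau_1\le\Phi(\tau)$. ■

**Proof of Theorem 2 and of (3)** The vectors in (1) are independent and bounded, whether the sample is random or fixed. By von Neumann's trace inequality and the invariance of $\mathcal W$,

$$\sup_{W\in\mathcal W}\operatorname{tr}(WG)=\sup_{W\in\mathcal W}\sum_ks_k(W)s_k(G).$$

Unless $\mathcal W=\{0\}$, the right side is $\sup_Ws_1(W)$ times a symmetric norm of $s(G)$. Theorem 12 applies.

For $\bar{\mathcal F}_B\circ\mathcal A$ the supremum in (1) equals $B\sqrt m\sup_{T\in\mathcal A}\|TG\|_{HS}$. This is $B\sqrt m\,(\sum_{k\le d}s_k^2)^{1/2}$ for $\mathcal P_d$, and $B\sqrt m\,s_1$ for the Hilbert-Schmidt unit ball. Theorem 12 gives (3). ■

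## 7. Examples

We begin with centered Gaussian columns having arbitrary covariance operators $C_l$. They arise in the Gaussian complexity of a fixed sample, where $C_l=\sum_iQ_{x_i^l}$. Let $C_l^F$ be the compression of $C_l$ to $F^\perp$, and define

$$\mu(t)=\inf_{F,J}\Big\{\dim F+|J|+\sum_{l\notin J}\exp\big(-t/\|C_l^F\|_\infty\big)\Big\}.$$

The infimum is over subspaces $F$ and index sets $J$ such that $\operatorname{tr}C_l^F\le t$ for $l\notin J$ and $\|\sum_{l\notin J}C_l^F\|_\infty\le t$. Terms with $C_l^F=0$ are read as zero.

**Corollary 13** *For independent centered Gaussian columns, $\nu(Kt)\le K\mu(t)$ and $\mu(Kt)\le K\nu(t)$ for all $t>0$.*

So $\mu$ describes the whole spectrum, even when the $C_l$ do not commute.

**Proof** Take $t=1$. Let $g_i$ be independent standard normal variables, and let $c_i\ge0$ have sum at most $1$ and maximum $c>0$. The exponential moment at $1/(4c)$ gives

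$$\Pr\Big\{\sum_ic_ig_i^2>10\Big\}\le e^{-2/c}. \tag{8}$$

Let $(F,J)$ be admissible and consider only the columns outside $J$. Put $q=\sum_{l\notin J}\exp(-1/\|C_l^F\|_\infty)$. By (8), the second term of $\nu_F(10)$ for these columns is at most $q$. With $c_{lj}=\langle C_lu_j,u_j\rangle$, the third is at most

$$\sum_j\sum_{l\notin J}e^{-2/c_{lj}}\le\sum_{l\notin J}\sum_jc_{lj}\exp(-1/\|C_l^F\|_\infty)\le q .$$

Restoring the columns in $J$ adds at most $|J|$ to any eigenvalue count. Theorem 1 (i) thus gives $EN(K)\le K\mu(1)$, and part (ii) gives the first inequality.

Conversely, fix $F$. Let $p_l=\Pr\{\|w_l^F\|>1\}$ and $J=\{l:p_l>1/12\}$, so that $|J|\le12\sum_lp_l$. For $l\notin J$ and $u\in F^\perp$, the Cauchy-Schwarz inequality gives

$$E\big[\langle w_l,u\rangle^21\{\|w_l^F\|>1\}\big]\le\sqrt{3p_l}\,\langle C_lu,u\rangle\le\tfrac12\langle C_lu,u\rangle .$$

So $C_l^F$ is at most twice the covariance of $w_l^F1\{\|w_l^F\|\le1\}$, and in particular $\operatorname{tr}C_l^F\le2$. With $F'$ as in (5), the pair $(F+F',J)$ is therefore admissible for $\mu(6)$. Finally,

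$$p_l\ge\Pr\{\|C_l^F\|_\infty g_1^2>1\}\ge K^{-1}\exp(-1/\|C_l^F\|_\infty).$$

Hence $\mu(6)\le K\nu_F(1)$. ■

Because (2) contains only scalar tails, even Chebyshev's inequality gives useful bounds. Let $C=m^{-1}\sum_lEQ_{X^l}$ and $\|\mathcal A\|_{HS}=\sup_{T\in\mathcal A}\|T\|_{HS}$.

**Corollary 14** *Suppose that $\kappa>0$ and $E\langle X^l,u\rangle^4\le\kappa\,E\langle X^l,u\rangle^2$ for all $l$ and all unit vectors $u$. Then, for any set $\mathcal A$ of symmetric Hilbert-Schmidt operators,*

$$\mathcal R(\bar{\mathcal F}_B\circ\mathcal A)\le\frac{KB\|\mathcal A\|_{HS}}{\sqrt n}\sqrt{\|C\|_\infty+\frac1m+\sqrt{\frac\kappa m}} .$$

**Proof** The hypothesis implies $E\langle X^l,u\rangle^2\le\kappa$. Take $F=0$ and $t=n(m\|C\|_\infty+1+4\sqrt{m\kappa})$.

We have $\|w_l\|^2\le n+D_l$, where $D_l=\sum_{i\ne i'}\sigma_i^l\sigma_{i'}^l\langle X_i^l,X_{i'}^l\rangle$ and $ED_l^2\le2n^2\kappa$. So the second term of (2) is at most $1/8$, and $E\max_l\|w_l\|^2\le t$.

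Also $E\langle w_l,u\rangle^4\le3n^2\kappa\,E\langle X^l,u\rangle^2$. For orthonormal $(u_j)$ this gives $\sum_j\operatorname{Var}\langle Su_j,u_j\rangle\le3mn^2\kappa$, while each mean is at most $mn\|C\|_\infty$. By Chebyshev's inequality the third term of (2) is at most $3/16$.

Thus $\tau_1^2\le t$, and Theorem 12 gives $Es_1\le K\sqrt t$. Now use $\|TG\|_{HS}\le\|T\|_{HS}\,s_1$. ■

If $\kappa=O(\|C\|_\infty)$, as for a common uniform distribution on a sphere, this has the form of the bound of Maurer (2006a). The operator norm of $C$ replaces its Hilbert-Schmidt norm, and no logarithm appears.

Two further examples explain the shape of (2). First take $n=1$ and $\dim H=m$. If all inputs are uniform on the unit sphere, the preceding proof gives $Es_1\le K$. If they are uniform on an orthonormal basis, then $s_1^2$ is the largest load when $m$ balls are thrown into $m$ bins, which is of order $\ln m/\ln\ln m$. The two problems have the same covariances and the same column lengths. Only the third term of (2) tells them apart.

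Next let $e$ be a unit vector and $w_l=\sigma_le$ for $l\ge2$. Let $w_1$ be uniform on the unit sphere of an $m^2$-dimensional subspace orthogonal to $e$. For $t<m^{-2}$, all $m$ columns have squared length above $t$, and $ES$ has at least $m^2$ eigenvalues above $t$. Yet $G$ has rank at most two. The choice $F=\operatorname{span}(e)$ gives $\nu(t)\le2$, counting one shared direction and one exceptional task.
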